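# Sharp decay rates for a distributed observer of conservative infinite-dimensional systems over jointly connected switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jointly observable, neutrally stable finite-dimensional system can be estimated exponentially over a jointly connected switching network. This paper treats a plant with a skew-adjoint generator on a Hilbert space and well-posed, possibly unbounded, sensors. For such a plant even a centralized observer may converge only polynomially or logarithmically. We study a consensus observer with arbitrary positive gains, whose agents exchange full estimates over a directed network that is jointly strongly connected on windows of bounded length. We compare it with the centralized observer whose gain is the adjoint of the output operator. First, it converges asymptotically if and only if the centralized observer does, and exponentially if and only if the plant is jointly exactly observable. Second, for initial errors in the domain of the generator, it has a given polynomial or logarithmic rate if and only if the centralized observer has that rate. The two rates agree up to constants whenever the growth of the centralized resolvent has positive increase. The proof extends the theorems of Borichev and Tomilov and of Rozendaal, Seifert and Stahn to a class of linear time-varying systems.

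## 1 Introduction

In distributed state estimation, each agent measures part of the output of a plant and must recover the whole state by communicating with its neighbors. The problem is hardest when the network is only jointly connected, since it may then be disconnected at all times.

For neutrally stable plants, Zhang et al. (2021) proved that the observer of Kim et al. (2020) converges over undirected jointly connected networks. Liu and Huang (2022) showed that the convergence is exponential for arbitrary positive coupling gains, which provides a guaranteed rate and a margin against disturbances. Koo et al. (2026) extended this to directed networks and to plants that commute with the coupling matrices. Other results rely on marginal stabilizability (Yang et al., 2023), fast switching (Wang and Guay, 2023), or freshness indices (Mitra et al., 2020). All of them concern finite-dimensional plants.

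Many neutrally stable plants are vibrating structures. For instance, the chain of inertias in Liu and Huang (2022) is a lumped model of an elastic shaft. Two things change for the underlying continuum. First, the observer of Kim et al. (2020) uses the network only on the local unobservable subspaces, and these are often trivial even when every sensor alone is very poor. Second, exponential convergence may be impossible even with all measurements in one place. The question of a guaranteed rate then becomes: how much of the centralized rate survives a switching network?

Consensus filters for infinite-dimensional plants have been studied by Demetriou (2010), Battistelli et al. (2016), and Battilotti et al. (2025). To our knowledge, they do not address this question. Centralized rates are well understood. They are determined by resolvent growth (Batty and Duyckaerts, 2008; Borichev and Tomilov, 2010; Rozendaal et al., 2019), which is in turn related to observability (Chill et al., 2023). These theorems concern semigroups, with extensions to periodic systems (Paunonen and Seifert, 2019). They do not cover arbitrary switching.

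This paper shows that, for a conservative plant with well-posed sensors, a uniformly jointly strongly connected network costs only constant factors in the following sense. A consensus observer has the same asymptotic, exponential, polynomial and logarithmic convergence properties as the centralized observer with gain $C^*$. Our upper and lower bounds hold for every admissible network, and their constants do not depend on the dimension of the plant. No symmetry, dwell time, fast switching or large gain is needed. For example, $N$ suitably placed velocity sensors on a shaft give every agent the sharp rate $t^{-N/2}$, whereas the same observer at an isolated sensor cannot do better than $t^{-1/2}$.

The main difficulty is that switching mixes temporal frequencies, while the centralized resolvent may grow without bound in frequency. We show that the effect of the network is bounded on both $L^2$ and $H^1$ in time (Lemmas 3 and 4). This one derivative is enough to transfer the resolvent estimate to the time-varying system (Lemma 5).

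*Notation.* Hilbert spaces are complex and separable. $\imath$ is the imaginary unit, $\mathbf e$ is the base of the natural logarithm, and $\mathbf 1=\mathrm{col}(1,\dots,1)\in\mathbb R^N$. Operators on a space act componentwise on $N$-tuples of its elements, and $N\times N$ matrices act on such tuples by matrix multiplication. These two actions commute. We write $a\lesssim b$ if $a\le Kb$, where $K$ depends only on $N$, the observer gains, and the constants in Assumptions 2 and 3. The symbol $\asymp$ denotes two-sided bounds whose constants may also depend on the plant.

*Terminology.* Let $A$ be skew-adjoint on $X$. Let $X_1=D(A)$ with the graph norm, and let $X_{-1}$ be its dual with respect to $X$. A bounded operator $C:X_1\to Y$ has an adjoint $C^*:Y\to X_{-1}$. Put $S_n=n^2(n^2-A^2)^{-1}$, and extend $C$ by $Cx=\lim_{n\to\infty}CS_nx$ whenever this limit exists. For a function of time, the limit is taken in $L^2_{\rm loc}$.

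A *solution* of an evolution equation is a continuous $X$-valued function $x$ for which $Cx$ exists and the equation holds in $X_{-1}$. For bounded $C$ this is the usual mild solution. The pair $(C,A)$ is *exactly observable* if there are $T,c>0$ such that $\int_0^T\|C\mathbf e^{At}x\|^2dt\ge c\|x\|^2$ for all $x\in X_1$.

## 2 Problem Formulation

Consider the plant
$$\dot x(t)=Ax(t),\qquad y_i(t)=C_ix(t),\quad i=1,\dots,N,\tag{1}$$
where $x(t)\in X$, and agent $i$ measures $y_i(t)\in Y_i$. Let $Y=Y_1\times\dots\times Y_N$ and $C=\mathrm{col}(C_1,\dots,C_N)$. Agent $i$ receives the estimate of agent $j$ when the weight $a_{ij}(t)$ is positive. See Appendix A for the notation on graphs.

Our benchmark is the centralized observer
$$\dot{\hat x}=A\hat x+C^*(y-C\hat x),\tag{2}$$
which has access to $y=Cx$. Its error is governed by $A_c=A-C^*C$, defined on those $x$ for which $Cx$ exists and $Ax-C^*Cx\in X$. Let
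$$M(\Omega)=\max\Big\{1,\ \sup_{|\omega|\le\Omega}\|(\imath\omega-A_c)^{-1}\|\Big\},\qquad M_\infty=\sup_{\Omega\ge0}M(\Omega),\tag{3}$$
where the norm is infinite at points of the spectrum.

**Problem 1.** Design for each agent a linear observer, driven by $y_i$ and the estimates of its current neighbors, such that all estimation errors decay at the rate of the error of (2).

We make three assumptions.

**Assumption 1.** The operator $A$ is skew-adjoint on $X$.

**Assumption 2.** The operator $C:X_1\to Y$ is bounded. For $\operatorname{Re}s\ge1$, the operator $H(s)=C(s-A)^{-1}C^*$ is defined on all of $Y$ and satisfies $\|H(s)\|\le h$.

**Assumption 3.** The weights are measurable and $0\le a_{ij}(t)\le\bar a$. There are $T_c,\tau>0$ such that, for every $t\ge0$, the directed graph with edge set $\{(j,i):\int_t^{t+T_c}a_{ij}(s)\,ds\ge\tau\}$ is strongly connected.

**Remark 1.** In finite dimensions, Assumption 1 is neutral stability in suitable coordinates. Assumption 2 is the usual well-posedness condition (cf. Ammari and Tucsnak, 2001). It holds with $h=\|C\|^2$ if $C$ is bounded on $X$, and it also admits the point sensors of Section 4. Assumption 3 includes the networks of Liu and Huang (2022). No observability is assumed.

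## 3 Main results

Fix any $\gamma_i,\kappa_i>0$. Let $\mathcal L(t)$ be the Laplacian of the network, let $E_i$ be the orthogonal projection of $Y$ onto $Y_i$, and put
$$L(t)=\mathrm{diag}(\gamma_i)\,\mathcal L(t),\qquad E=\mathrm{diag}(\kappa_iE_i),\qquad \nabla=\frac d{dt}+L(t).$$
The operator $E$ acts on $Y^N$ and in general does not commute with $L(t)$. We extend the weights to negative times by reflection.

**Lemma 1.** *Under Assumption 3, let $W(t,s)$ be the transition matrix of $\nabla\xi=0$. There is a Lipschitz function $\mu:\mathbb R\to\mathbb R^N$ with $\mu^T\mathbf 1=1$, $\mu_i\gtrsim1$ and $\dot\mu^T=\mu^TL$. The projection $\Pi=I-\mathbf 1\mu^T$ satisfies $\|\Pi(t)W(t,s)\|\lesssim\mathbf e^{-c(t-s)}$ for $t\ge s$, where $c\gtrsim1$, and*
$$\nabla\Pi=\Pi\nabla,\qquad \frac d{dt}(\mu^Te)=\mu^T\nabla e.\tag{4}$$

*Proof:* See Appendix A.

Assumptions 1 to 3 are in force from now on. For $\varepsilon\in[0,1]$, consider the auxiliary system
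$$\nabla e=(A-\varepsilon)e-C^*ECe+C^*u+\Pi g+\mathbf 1f,\tag{5}$$
with state in $X^N$ and locally square integrable inputs $u$, $g$, $f$ taking values in $Y^N$, $X^N$, $X$. The next lemma collects facts of a standard kind about well-posed systems.

**Lemma 2.**

*(i) Let $\lambda\ge1$, $f\in L^2(t_0,\infty;X)$ and $u\in L^2(t_0,\infty;Y)$. The equation $\dot x=(A-\lambda)x+f+C^*u$ has a unique solution for each $x(t_0)\in X$. The limit $Cx$ exists in $L^2(t_0,\infty)$, and*
$$\lambda^{1/2}\|x\|_{L^2}+\|Cx\|_{L^2}\lesssim\|x(t_0)\|+\lambda^{-1/2}\|f\|_{L^2}+\|u\|_{L^2},\tag{6}$$
$$\frac d{dt}\|x\|^2=2\operatorname{Re}\big(\langle f-\lambda x,x\rangle+\langle u,Cx\rangle\big).\tag{7}$$
*By causality, (6) also holds on finite intervals $[t_0,t_1]$.*

*(ii) System (5) has a unique solution for each initial state. This remains true if a term $\int_{t_0}^tF(t,s)Ce(s)\,ds$ with a bounded measurable kernel is added to $u$.*

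*(iii) $A_c$ generates a contraction semigroup, whose trajectories are the solutions of $\dot z=Az-C^*Cz$. For $\operatorname{Re}s>0$, the equation $(s-A+C^*C)x=f+C^*u$ has a unique solution $x=R_c(s)f+Q(s)u$, where $R_c(s)=(s-A_c)^{-1}$, and*
$$\|CR_c(s)\|^2\le\|R_c(s)\|,\qquad\|Q(s)\|^2\le\|R_c(s)\|.\tag{8}$$

*(iv) For $\operatorname{Re}s=1$, $f\in X^N$ and $u\in Y^N$, the equation $(s-A+C^*EC)e=f+C^*u$ has a unique solution, and $\|e\|\lesssim\|f\|+\|u\|$.*

*Proof:* See Appendix B.

Our first estimate is uniform in the length of the time interval. It controls the error of every agent as seen by every sensor.

**Lemma 3.** *On any interval $[t_0,t_1]$, the solutions of (5) satisfy*
$$\sup\|e\|+\|Ce\|_{L^2}+\|\Pi e\|_{L^2}\lesssim\|e(t_0)\|+\|u\|_{L^2}+\|g\|_{L^2}+\|f\|_{L^1}.\tag{9}$$

*Proof:* Let $d$ be the right-hand side of (9), and put $\delta=\Pi e$, $v=u-ECe$ and $w=\|ECe\|_{L^2}$. By (4),
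$$\nabla\delta=(A-\varepsilon)\delta+C^*\Pi v+\Pi g.\tag{10}$$
Let $\dot\zeta=(A-1)\zeta+C^*\Pi v$ with $\zeta(t_0)=0$. Then $\|\zeta\|_{L^2}\lesssim d+w$ by (6), and
$$\nabla(\delta-\zeta)=(A-\varepsilon)(\delta-\zeta)+(1-\varepsilon-L)\zeta+\Pi g.$$
The transition operator of this equation is $W(t,s)\mathbf e^{(A-\varepsilon)(t-s)}$. Since $\delta=\Pi\zeta+\Pi(\delta-\zeta)$, Lemma 1 and Young's convolution inequality give $\|\delta\|_{L^2}\lesssim d+w$.

Next, write (10) as
$$\dot\delta=(A-1)\delta+\big((1-\varepsilon-L)\delta+\Pi g\big)+C^*\Pi v.$$
Then (6) gives $\|C\delta\|_{L^2}\lesssim d+w$. Since $C_je_i=C_je_j+C_j(\delta_i-\delta_j)$, we obtain
$$\|Ce\|_{L^2}+\|\delta\|_{L^2}\lesssim d+w.\tag{11}$$

Now let $q=\mathrm{col}(\|e_i\|^2)$ and $V=\mu^Tq$. From $2\operatorname{Re}\langle e_j-e_i,e_i\rangle\le q_j-q_i$, the coupling contributes at most $-\mu^TLq$ to $\dot V$. This cancels $\dot\mu^Tq$. Moreover, $\mu^T\Pi g=0$, so $e_i$ may be replaced by $\delta_i$ in the terms containing $g$. Thus (7) yields
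$$\dot V\le-2\sum_i\mu_i\kappa_i\|C_ie_i\|^2+2\operatorname{Re}\sum_i\mu_i\big(\langle u_i,Ce_i\rangle+\langle(\Pi g)_i,\delta_i\rangle+\langle f,e_i\rangle\big).$$
Integrating, and using (11) and $\mu_i\gtrsim1$, gives
$$\sup\|e\|^2+w^2\lesssim d^2+dw+d\sup\|e\|.$$
Hence $\sup\|e\|+w\lesssim d$, and (11) completes the proof. $\square$

For $\Omega\ge1$ and $r\in[0,1]$, define a norm on square integrable functions of $t\in\mathbb R$ by
$$|v|_r=\|p^r\mathcal Fv\|_{L^2},\qquad p(\omega)^2=\frac{1+\omega^2}{1+\omega^2+\Omega^2},$$
where $\mathcal F$ is the unitary Fourier transform. Minimizing at each frequency shows that
$$|v|_1^2=\min_{v=v_0+v_1}\big(\|v_0\|_{L^2}^2+\Omega^{-2}\|v_1\|_{H^1}^2\big).$$
Therefore a linear operator with norm at most $K$ on both $L^2$ and $H^1$ has norm at most $K$ for $|\cdot|_1$. By interpolation (the Heinz inequality), the same holds for every $|\cdot|_r$. In particular, multiplication by a bounded Lipschitz function, such as $\mu_i$, is bounded for $|\cdot|_r$ uniformly in $\Omega$.

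Let $A_0=A-C^*EC$. Its domain $\mathcal D$ consists of those $e\in X^N$ for which $Ce$ exists and $A_0e\in X^N$, and we put $\|e\|_{\mathcal D}=\|e\|+\|A_0e\|$. If $C$ is bounded, then $\mathcal D=D(A)^N$.

**Lemma 4.**

*(i) If $\varepsilon=0$, the inputs of (5) vanish, and $e(t_0)\in\mathcal D$, then $e$ is Lipschitz in $X^N$ and $\|e(t)\|+\|\dot e(t)\|\lesssim\|e(t_0)\|_{\mathcal D}$ for almost all $t\ge t_0$.*

*(ii) If $f=0$, $u,g\in L^2(\mathbb R)$, and $e,u,g$ vanish before some time, then*
$$|Ce|_r+|\Pi e|_r\lesssim|u|_r+|g|_r,\qquad 0\le r\le1.$$

*Proof:* The weights cannot be differentiated, so we apply $\nabla$ to (5) in place of $d/dt$. Let $f=0$ and $u,g\in H^1$. Assume either the situation of (i), or that $e,u,g$ vanish for $t\le t_0$. In both cases the right-hand side of (5) at $t_0$ is a vector $\eta_0\in X^N$, equal to $A_0e(t_0)$ or to $0$.

By Lemma 2(ii), there is a solution of
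$$\nabla\eta=(A-\varepsilon)\eta-C^*EC\eta+C^*\big(\nabla u-(LE-EL)C\bar e\big)+\Pi\nabla g,\qquad\eta(t_0)=\eta_0,$$
where
$$\bar e(t)=W(t,t_0)e(t_0)+\int_{t_0}^tW(t,s)\eta(s)\,ds.$$
We have $\nabla\bar e=\eta$ and $\nabla C\bar e=C\eta$. The function
$$\Delta=\eta-(A-\varepsilon)\bar e+C^*EC\bar e-C^*u-\Pi g$$
is locally absolutely continuous in $X_{-1}^N$ and vanishes at $t_0$. By (4) and $\nabla E=E\nabla+LE-EL$, it satisfies $\nabla\Delta=0$. Hence $\Delta=0$, so $\bar e$ solves (5). By uniqueness, $\bar e=e$ and $\nabla e=\eta$.

The equation for $\eta$ has the form (5). Applying Lemma 3 to $\eta$, and then to $e$ in order to bound $\|Ce\|_{L^2}$, gives
$$\sup\|\nabla e\|+\|\nabla Ce\|_{L^2}+\|\nabla\Pi e\|_{L^2}\lesssim\|\eta_0\|+\|e(t_0)\|+\|u\|_{H^1}+\|g\|_{H^1}.$$
Since $L$ is bounded, this and (9) prove (i).

They also show that the map $(u,g)\mapsto(Ce,\Pi e)$ is bounded in $L^2$ and in $H^1$ on inputs that vanish before some time. Such inputs are dense in both spaces on $\mathbb R$. The map therefore extends to both, and interpolation proves (ii). $\square$

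We can now transfer the centralized resolvent estimate to the time-varying system.

**Lemma 5.** *Let $\varepsilon\in(0,1]$, $\alpha\in[0,1]$ and $\Theta>0$ satisfy*
$$\max\{1,\|R_c(\varepsilon+\imath\omega)\|\}\le\Theta\,p(\omega)^\alpha,\qquad\omega\in\mathbb R.\tag{12}$$
*Let $f\in L^2(\mathbb R;X^N)$, and let $e$ be a compactly supported solution of*
$$\nabla e=(A-\varepsilon)e-C^*ECe+f.\tag{13}$$
*Then $|e|_{r-\alpha}\lesssim\Theta|f|_r$ for $\alpha\le r\le1$.*

*Proof:* By (4), the weighted mean $z=\mu^Te$ satisfies
$$\dot z=(A-\varepsilon)z-C^*Cz+C^*u+\mu^Tf,\qquad u=\mu^T(I-E)Ce.\tag{14}$$
Let $z_0$ solve the first equation with $u$ replaced by zero, starting from rest before the support of $f$. By (7) and $\varepsilon>0$, both $z_0$ and $Cz_0$ are square integrable. Taking Fourier transforms and using Lemma 2(i) and (iii), we obtain
$$\mathcal Fz_0=R_c\,\mathcal F(\mu^Tf),\qquad\mathcal Fz=\mathcal Fz_0+Q\,\mathcal Fu,$$
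with $R_c$ and $Q$ evaluated at $\varepsilon+\imath\omega$. Put $r'=r-\alpha/2$. From (8) and (12),
$$|Cz_0|_{r'}\le\Theta^{1/2}|\mu^Tf|_r\lesssim\Theta^{1/2}|f|_r,\qquad|f|_{r'}\le\Theta^{1/2}|f|_r.$$

The difference $\tilde e=e-\mathbf 1z_0$ satisfies
$$\nabla\tilde e=(A-\varepsilon)\tilde e-C^*EC\tilde e+C^*(I-E)\mathbf 1Cz_0+\Pi f.$$
Since $\Pi\tilde e=\Pi e$ and $Ce=C\tilde e+\mathbf 1Cz_0$, Lemma 4(ii) gives
$$|Ce|_{r'}+|\Pi e|_{r'}\lesssim\Theta^{1/2}|f|_r.$$
The same bound follows for $|u|_{r'}$. Using (8) and (12) once more,
$$|z|_{r-\alpha}\le\Theta|\mu^Tf|_r+\Theta^{1/2}|u|_{r'}\lesssim\Theta|f|_r,$$
$$|\Pi e|_{r-\alpha}\le\Theta^{1/2}|\Pi e|_{r'}\lesssim\Theta|f|_r.$$
The result follows from $e=\mathbf 1z+\Pi e$. $\square$

For agent $i$, we use the local observer
$$\dot{\hat x}_i=A\hat x_i+\kappa_iC_i^*(y_i-C_i\hat x_i)+\gamma_i\sum_{j=1}^Na_{ij}(t)(\hat x_j-\hat x_i).\tag{15}$$
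This combination of innovation and consensus is classical (see, e.g., Olfati-Saber, 2007; Lorenz-Meyer et al., 2024). The errors $e_i=\hat x_i-x$ satisfy
$$\dot e=Ae-C^*ECe-L(t)e.\tag{16}$$
Let $\Phi$ be the transition operator of (16). For an initial time $t_0\ge0$, define the decay rate
$$\rho(t)=\sup\{\|\Phi(t_0+t,t_0)e_0\|:\ \|e_0\|_{\mathcal D}\le1\}.$$

**Theorem 1.** *Under Assumptions 1 to 3, let $\kappa_i,\gamma_i>0$ be arbitrary. There is a constant $K$, depending only on these gains and on $N,h,\bar a,\tau,T_c$, for which the following statements hold. All bounds are valid for every $t_0\ge0$.*

*(i) Every solution of (16), from every initial time, tends to zero if and only if $\mathbf e^{A_ct}x\to0$ for every $x\in X$.*

*(ii) System (16) is uniformly exponentially stable if and only if $(C,A)$ is exactly observable, which is equivalent to $M_\infty<\infty$. In that case*
$$\|\Phi(t_0+t,t_0)\|\le K\,\mathbf e^{-t/(KM_\infty)}.$$

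*(iii) Let $\bar M\ge M$ be a finite function such that, for some $b\ge1$ and some integer $k\ge1$,*
$$\bar M(\omega)\le b\Big(\frac{1+\omega}{1+\Omega}\Big)^{1/k}\bar M(\Omega),\qquad0\le\omega\le\Omega.\tag{17}$$
*Then there is $K'$, depending only on $b$, $k$ and the same data as $K$, such that*
$$\rho(t)\le\frac{K'}{\Omega}\qquad\text{whenever }\Omega\ge1\text{ and }t\ge(k+2)\bar M(\Omega).$$

*(iv) Whenever $M(\Omega)\ge K(1+t)$,*
$$\rho(t)\ge\frac1{K(1+\Omega)}\qquad\text{and}\qquad\|\Phi(t_0+t,t_0)\|\ge\frac12.$$

*Proof:* By Lemma 3, $\|\Phi(t,s)\|\lesssim1$ for all $t\ge s$.

*Part (i).* Suppose that $\mathbf e^{A_ct}\to0$ strongly, and let $e$ solve (16). The mean $z=\mu^Te$ satisfies (14) with $\varepsilon=0$ and $f=0$, and $u\in L^2$ by Lemma 3. For $t\ge t_1$, put $q(t)=z(t)-\mathbf e^{A_c(t-t_1)}z(t_1)$. By (7),
$$\frac d{dt}\|q\|^2=2\operatorname{Re}\langle u-Cq,Cq\rangle\le\tfrac12\|u\|^2.$$
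Hence $\limsup\|z(t)\|\le\|u\|_{L^2(t_1,\infty)}$ for every $t_1$, so $z\to0$. Since $\Pi e\in L^2$, we get $\liminf\|e(t)\|=0$. The bound on $\Phi$ then gives $e\to0$.

Conversely, let $z(t)=\mathbf e^{A_ct}x$. Then $Cz\in L^2$ by (7), and $\mathbf 1z$ solves (5) with $\varepsilon=0$ and the single input $u=(E-I)\mathbf 1Cz$. By Lemma 3,
$$\|\mathbf 1z(t)-\Phi(t,t_1)\mathbf 1z(t_1)\|\lesssim\|Cz\|_{L^2(t_1,\infty)}.$$
Letting $t\to\infty$ and then $t_1\to\infty$ gives $z\to0$.

*Part (iii).* We measure time from $t_0$. The resolvent identity and $\|R_c(\varepsilon+\imath\omega)\|\le1/\varepsilon$ give
$$\|R_c(\varepsilon+\imath\omega)\|\le\min\{1/\varepsilon,\ 2M(|\omega|)\}.\tag{18}$$
Put $\theta=\bar M(\Omega)\ge1$ and $\varepsilon=1/\theta$. We have $2p(\omega)\ge(1+|\omega|)/(1+\Omega)$ for $|\omega|\le\Omega$, and $2p(\omega)\ge1$ otherwise. Thus (17) and (18) imply (12) with $\alpha=1/k$ and $\Theta=4b\theta$.

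For $j=0,\dots,k$, fix a smooth function $\psi_j$ that is supported in $[j,2k+3-j]$ and equals one on $[j+1,2k+2-j]$. Let $\chi_j(t)=\psi_j(t/\theta)$. Then $\chi_{j-1}=1$ on the support of $\chi_j$.

Let $e$ solve (16) with $\|e(0)\|_{\mathcal D}\le1$. In the rest of this part, constants may depend on $b$ and $k$. By Lemma 4(i),
$$|\chi_0e|_1\le\Omega^{-1}\|\chi_0e\|_{H^1}\lesssim\theta^{1/2}/\Omega.$$
For $j\ge1$, the function $\chi_je$ solves (13) with
$$f=\theta^{-1}(\theta\dot\chi_j+\chi_j)\,\chi_{j-1}e.$$
The factor $\theta\dot\chi_j+\chi_j$ is bounded and Lipschitz, uniformly in $\theta\ge1$. Lemma 5 therefore gives
$$|\chi_je|_{1-j/k}\lesssim|\chi_{j-1}e|_{1-(j-1)/k},\qquad j=1,\dots,k.$$
After $k$ steps, $\|\chi_ke\|_{L^2}\lesssim\theta^{1/2}/\Omega$. For $t\ge(k+2)\theta$, the bound on $\Phi$ yields
$$\theta\|e(t)\|^2\lesssim\int_{(k+1)\theta}^{(k+2)\theta}\|e(s)\|^2ds\lesssim\frac\theta{\Omega^2},$$
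which proves (iii).

*Part (iv).* Let $1\le m<M(\Omega)$. Spectral points of $A_c$ on the imaginary axis lie on the boundary of the spectrum, so they are approximate eigenvalues. Hence, whether or not $M(\Omega)$ is finite, there are $|\omega|\le\Omega$ and a unit vector $x\in D(A_c)$ such that $f=(\imath\omega-A_c)x$ satisfies $\|f\|\le1/m$. By (20) in Appendix B,
$$\|Cx\|^2=\operatorname{Re}\langle f,x\rangle\le1/m.$$

Put $u=(E-I)\mathbf 1Cx$. The function $\mathbf e^{\imath\omega(t-t_0)}\mathbf 1x$ solves (5) with $\varepsilon=0$, $g=0$, and inputs $\mathbf e^{\imath\omega(t-t_0)}u$ and $\mathbf e^{\imath\omega(t-t_0)}f$. By Lemma 3,
$$\|\Phi(t_0+t,t_0)\mathbf 1x-\mathbf e^{\imath\omega t}\mathbf 1x\|\lesssim(t/m)^{1/2}+t/m.$$
The vector $\mathbf 1x$ need not lie in $\mathcal D$, so we replace it by $e_0=(1+\imath\omega-A_0)^{-1}\mathbf 1x$. Since
$$(1+\imath\omega-A+C^*EC)(\mathbf 1x-e_0)=\mathbf 1f+C^*u,$$
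Lemma 2(iv) gives $\|\mathbf 1x-e_0\|\lesssim m^{-1/2}$. Also $A_0e_0=(1+\imath\omega)e_0-\mathbf 1x$, so $\|e_0\|_{\mathcal D}\lesssim1+\Omega$. When $m/(1+t)$ exceeds a suitable constant,
$$\|\Phi(t_0+t,t_0)e_0\|\ge\tfrac34\sqrt N,\qquad\|e_0\|\le\tfrac54\sqrt N.$$
This proves (iv).

*Part (ii).* Let $M_\infty<\infty$ and $\theta\ge1$. By (18), condition (12) holds with $\varepsilon=1/\theta$, $\alpha=0$ and $\Theta=2M_\infty$. Take a cutoff $0\le\chi\le1$ that is supported in $[t_0,t_0+3\theta]$, equals one on the middle third, and satisfies $|\dot\chi|\le2/\theta$. For a solution $e$ of (16), Lemma 5 with $r=0$ gives
$$\theta^{1/2}\|e(t_0+2\theta)\|\lesssim\|\chi e\|_{L^2}\lesssim M_\infty\|(\dot\chi+\chi/\theta)e\|_{L^2}\lesssim M_\infty\theta^{-1/2}\|e(t_0)\|.$$
Thus $\|\Phi(t_0+2\theta,t_0)\|\le1/2$ for all $t_0$ when $\theta$ is a suitable multiple of $M_\infty$. Iteration gives the exponential bound. If $M_\infty=\infty$, then (iv) excludes exponential stability.

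The centralized observer is the case $N=1$, $C_1=C$, $\kappa_1=1$. Hence $M_\infty<\infty$ if and only if $\|\mathbf e^{A_cT}\|<1$ for some $T$. The link with observability is the output injection argument of Anderson (1977) and Haraux (1989). Let $x=\mathbf e^{At}x_0$, $z=\mathbf e^{A_ct}x_0$ and $q=x-z$. Then
$$\dot q=Aq+C^*Cz=Aq+C^*(Cx-Cq),\qquad q(0)=0.$$
In $L^2(0,T)$, the first form and (6), applied to $\mathbf e^{-t}q$, give $\|Cq\|\lesssim\mathbf e^T\|Cz\|$. The second form and (7) give $\|Cq\|\le\|Cx\|$. So $\|Cx\|$ and $\|Cz\|$ are comparable. Since $\|x_0\|^2-\|z(T)\|^2=2\|Cz\|^2$, exact observability in time $T$ is equivalent to $\|\mathbf e^{A_cT}\|<1$. $\square$

Let $\rho_c$ denote the decay rate of the centralized observer, that is, $\rho$ for $N=1$, $C_1=C$ and $\kappa_1=1$.

**Corollary 1.** *Under Assumptions 1 to 3, for any positive gains and any $\beta>0$,*
$$\rho(t)=O(t^{-\beta})\iff\rho_c(t)=O(t^{-\beta}),$$
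*and the same holds with $(\log t)^{-\beta}$ in place of $t^{-\beta}$. If $M$ is finite and itself satisfies (17), then*
$$\rho(t)\asymp\rho_c(t)\asymp\frac1{M^{-1}(t)}\qquad\text{as }t\to\infty,$$
*where $M^{-1}(t)=\sup\{\Omega:M(\Omega)\le t\}$.*

*Proof:* By (iv), $\rho(t)=O(t^{-\beta})$ implies $M(\Omega)\le c(1+\Omega)^{1/\beta}$ for some $c$. The converse follows from (iii). In the same way, $\rho(t)=O((\log t)^{-\beta})$ is equivalent to $M(\Omega)\le\exp(c(1+\Omega)^{1/\beta})$ for some $c$. These conditions involve only $M$, so they also characterize $\rho_c$.

For the last claim, take $\Omega=M^{-1}(t/(k+2))$ in (iii) and $\Omega=M^{-1}(K(1+t))$ in (iv). Since $M$ is continuous, (17) shows that both values are comparable to $M^{-1}(t)$ for large $t$. $\square$

**Remark 2.** For a nondecreasing function, (17) is the *positive increase* condition of Rozendaal et al. (2019). They proved the rate $1/M^{-1}(t)$ for bounded semigroups on Hilbert spaces, and showed that the condition is necessary for that rate when the semigroup is normal. The idea of using the resolvent $k$ times comes from their proof. Lemmas 3 to 5 are what make it available under switching. In finite dimensions, exponential estimation over directed networks is already known (Koo et al., 2026). There, the contribution of Theorem 1 is the pair of bounds in (ii) and (iv), with constants independent of the order of the plant.

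**Remark 3.** Theorem 1 also quantifies the total stability sought by Liu and Huang (2022). If $M_\infty<\infty$, variation of constants shows that an additive disturbance $w$ in (16) contributes an error $\lesssim M_\infty\sup\|w\|$. By Gronwall's inequality, (16) remains exponentially stable under bounded time-varying perturbations of norm less than $1/(K^2M_\infty)$. This has the order of the centralized margin: with $x$ and $f$ as in the proof of (iv), adding $\langle\cdot,x\rangle f$ to $A_c$ creates the eigenvalue $\imath\omega$.

**Remark 4.** The uniform window $T_c$ cannot be dropped, even for undirected networks and exactly observable plants. Let $X=L^2(\mathbb R;\mathbb C^2)$, $A=-\partial_\xi$ and $N=3$, with unit gains. Let $C_i$ be multiplication by $I-n_in_i^T$, where
$$n_1=(1,0)^T,\qquad n_2=(\cos\phi(\xi),\sin\phi(\xi))^T,\qquad n_3=(0,1)^T.$$
Then $C^*C\ge I$. Let $\phi$ move back and forth between $0$ and $\pi/2$, resting at each end on an interval of length two, with ramps so long that $\int(\phi')^2\le1$. Activate link $\{1,2\}$ when $\phi=0$ on $[t,t+1]$, and link $\{2,3\}$ when $\phi=\pi/2$ there. Each link is active for a unit time infinitely often.

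The functions $q_i(t,\xi)=1_{[0,1]}(\xi-t)n_i(\xi)$ solve (16) up to a term $C_2^*u$ in the second equation, where $\|u\|_{L^2}\le1$. The solution with $e(0)=q(0)$ satisfies $\frac d{dt}\|e-q\|^2\le\frac12\|u\|^2$. Hence $\|e(t)\|\ge\sqrt3-1/\sqrt2$ for all $t$.

## 4 Two examples

*An elastic shaft.* The continuum limit of a chain of inertias is $w_{tt}=w_{\xi\xi}$ on $(0,1)$ with fixed ends. Here $X=H_0^1\times L^2$ and $A(w,v)=(v,w_{\xi\xi})$. Let agent $i$ measure the angular velocity $v(\xi_i)$. The operator $S_n$ acts on each component as $n^2(n^2-\partial_\xi^2)^{-1}$, which converges strongly to the identity on $H_0^1$. The Green's function then gives
$$H_{ij}(s)=H_{ji}(s)=\frac{\sinh(s\xi_i)\sinh(s(1-\xi_j))}{\sinh s},\qquad\xi_i\le\xi_j.$$
This is bounded for $\operatorname{Re}s\ge1$, so Assumption 2 holds.

The eigenvalues of $A$ are $\imath l\pi$ for integers $l\ne0$. Their unit eigenvectors $\varphi_l$ satisfy
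$$c_l:=\|C\varphi_l\|^2=\sum_i\sin^2(l\pi\xi_i).$$
We claim that
$$\max_{0<|l|\le\Omega/\pi}c_l^{-1}\le M(\Omega)\lesssim1+\max_{0<|l|\le1+\Omega/\pi}c_l^{-1}.\tag{19}$$
Estimates of this kind are known (Chill et al., 2023), and we include the short argument. The first inequality follows from (8) by letting $\varepsilon\to0$ in
$$\varphi_l=\varepsilon R_c(s)\varphi_l+Q(s)C\varphi_l,\qquad s=\varepsilon+\imath l\pi.$$

For the second, take $m,\omega,x,f$ as in the proof of (iv). Let $l\pi$ be an eigenfrequency nearest to $\omega$, let $P$ be the orthogonal projection onto $\varphi_l$, and put $R=(1+\imath\omega-A)^{-1}$. The other eigenfrequencies are at distance at least $\pi/2$ from $\omega$. By the spectral theorem, the inverse of $\imath\omega-A$ on $\ker P$, extended by zero, equals $R+RBR$ with $\|B\|\le5$. Thus
$$(I-P)x=(R+RBR)(f-C^*Cx).$$
Assumption 2 and (21) give $\|(I-P)x\|+\|C(I-P)x\|\lesssim m^{-1/2}$. For large $m$ it follows that $\|Px\|\ge1/2$ and $c_l\lesssim1/m$, which proves (19).

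Now choose $\xi_i=2^{i/(N+1)}-1$. The numbers $1,\xi_1,\dots,\xi_N$ form a basis of a real number field. By Perron's theorem,
$$\max_i\operatorname{dist}(l\xi_i,\mathbb Z)\ge c\,l^{-1/N}\qquad\text{for all }l\ge1$$
with some $c>0$. By Dirichlet's theorem, for every $J\ge1$ there is $1\le l\le J$ for which this maximum is $O(J^{-1/N})$. See Schmidt (1980, Chapter II) for both results. Hence $M(\Omega)\asymp(1+\Omega)^{2/N}$, and Corollary 1 gives
$$\rho(t)\asymp t^{-N/2}$$
for every network satisfying Assumption 3 and all positive gains.

For one isolated sensor at any location, Dirichlet's theorem and (iv) give $\rho(t)\ge c\,t^{-1/2}$ for large $t$ (cf. Jaffard et al., 1998). Each additional agent thus adds half a power to the rate, even if the network is never connected. If the agents measure the angles $w(\xi_i)$ instead, then $c_l$ is divided by $l^2\pi^2$. Since Perron's bound forces Dirichlet's $l$ to be comparable to $J$, the rate becomes $\rho(t)\asymp t^{-N/(2N+2)}$.

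*A membrane.* Consider the wave equation with Dirichlet conditions on a smooth, bounded, connected domain. Agent $i$ measures $b_iw_t$, where $b_i$ is smooth, real and not identically zero. Then $A_c$ generates the wave equation with damping $\sum_ib_i^2$.

By Lebeau (1996), $M(\Omega)\le c\,\mathbf e^{c\Omega}$. Hence $\rho(t)=O(1/\log t)$, however small the sensor regions are. If their union satisfies the geometric control condition of Bardos et al. (1992), then $(C,A)$ is exactly observable and (15) converges exponentially, even when no single region satisfies that condition. By unique continuation, every local unobservable subspace is trivial here. An observer that couples the agents only on those subspaces would make no use of the network.

## 5 Conclusion

For conservative plants with well-posed sensors, the observer (15) inherits the asymptotic, exponential, polynomial and logarithmic convergence of the centralized observer (2) over every directed network satisfying Assumption 3. Under positive increase, the two decay rates agree up to constants. The comparison is with the gain $C^*$, and we do not claim that this gain gives the best non-exponential rate among all estimators. The agents also exchange full state estimates. It would be of interest to determine which rates remain attainable with finite-dimensional messages.

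## Appendix A: Notation on graph and proof of Lemma 1

An edge $(j,i)$ means that agent $i$ receives from agent $j$, and $a_{ii}=0$. A directed graph is strongly connected if each node can be reached from every other node. The Laplacian $\mathcal L(t)$ has off-diagonal entries $-a_{ij}(t)$ and zero row sums.

The following argument is standard (cf. Moreau, 2004). The vector $\mu$ is the continuous-time absolute probability vector, and its use as a weight in a quadratic Lyapunov function follows Touri and Nedić (2014).

After reflection, Assumption 3 holds on $\mathbb R$ with window $T=2T_c$. The matrices $W(t,s)$ are row stochastic. Let $\ell=N\bar a\max_i\gamma_i$. The Peano–Baker series for the nonnegative matrix $\ell I-L$ gives, entrywise,
$$W(t+T,t)\ge\mathbf e^{-\ell T}\Big(I+\int_t^{t+T}[\gamma_ia_{ij}(s)]\,ds\Big).$$
In every window, each nonempty proper set of nodes has an outgoing edge. Hence all entries of $W(t+NT,t)$ are at least some $\beta_0\gtrsim1$.

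The minimum of a column of $W(t,s)$ is nondecreasing in $t$, and its maximum is nonincreasing. Their difference contracts by the factor $1-\beta_0$ over each time $NT$. Therefore $W(t,s)\to\mathbf 1\mu(s)^T$ exponentially, with $\mu_i\ge\beta_0$ and $\mu^T\mathbf 1=1$. Moreover, $\mu(s)^T=\mu(t)^TW(t,s)$. This gives $\dot\mu^T=\mu^TL$ and
$$\Pi(t)W(t,s)=W(t,s)-\mathbf 1\mu(s)^T.$$
Finally, $L\mathbf 1=0$ gives $\dot\Pi+L\Pi-\Pi L=0$, and (4) follows. $\square$

## Appendix B: Proof of Lemma 2

Put $R(s)=(s-A)^{-1}$. By the resolvent identity, $H(s)$ exists and is analytic for $\operatorname{Re}s\ne0$. Taking adjoints before passing to the limit gives $H(s)^*=-H(-\bar s)$. Thus Assumption 2 also holds for $-A$.

If $x\in X$ and $Ax+C^*u\in X$, then $x\in X_1+R(1)C^*Y$, so $Cx$ exists. Pair $Ax+C^*u$ with $S_nx$, use that $AS_n$ is bounded and skew-adjoint, and let $n\to\infty$. This gives
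$$\operatorname{Re}\langle Ax+C^*u,x\rangle=\operatorname{Re}\langle u,Cx\rangle.\tag{20}$$
Taking $x=R(s)C^*u$ gives $\operatorname{Re}\langle u,H(s)u\rangle=\operatorname{Re}s\,\|x\|^2$. Hence $H(s)+H(s)^*\ge0$ for $\operatorname{Re}s>0$. Applying this identity to both $A$ and $-A$ also gives
$$\|R(s)C^*\|^2\le\frac h{\operatorname{Re}s},\qquad\|CR(s)\|^2\le\frac h{\operatorname{Re}s},\qquad\operatorname{Re}s\ge1.\tag{21}$$

*Part (i).* For $\operatorname{Re}s=\lambda$ and $n\ge2\lambda$,
$$S_nR(s)=\frac{n^2}{n^2-s^2}R(s)+\frac n{2(s-n)}R(n)-\frac n{2(s+n)}R(-n),$$
so $\|CS_nR(s)C^*\|\le4h$. Let $x$ be the unique mild solution in $X_{-1}$, and first take $x(t_0)=0$. Plancherel's theorem, (21) and dominated convergence show that $Cx$ exists in $L^2$ and that (6) holds.

The function $S_n^{1/2}x$ solves an equation with $X$-valued forcing. Therefore
$$\|S_n^{1/2}x(t)\|^2=\|S_n^{1/2}x(t_0)\|^2+2\operatorname{Re}\int_{t_0}^t\big(\langle f-\lambda x,S_nx\rangle+\langle u,CS_nx\rangle\big)ds.$$
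Letting $n\to\infty$ shows that $x(t)\in X$ and proves (7). Then $x$ is weakly continuous in $X$ and has a continuous norm, so it is continuous.

For $f=0$ and $\lambda=1$, (7) gives $\|x(t)\|^2\le2h\|u\|_{L^2}^2$. The dual of this estimate for $-A$ is
$$\|C\mathbf e^{(A-1)t}x_0\|_{L^2(0,\infty)}^2\le2h\|x_0\|^2,\qquad x_0\in X_1.$$
Since $S_nx_0\to x_0$ in $X$, this extends the existence of $Cx$, and then (6) and (7), to all initial states.

*Part (ii).* By causality we may truncate the inputs to a finite interval. Multiply all signals by $\mathbf e^{-\lambda(t-t_0)}$, and first omit $(\varepsilon+L)e$ and the integral term. Closing the feedback $-ECe$ amounts to inverting $I+HE$. Its inverse is
$$I-HE^{1/2}(I+E^{1/2}HE^{1/2})^{-1}E^{1/2},$$
which is bounded and analytic for $\operatorname{Re}s\ge1$ because $H+H^*\ge0$. So this closed loop is causal, uniquely solvable, and satisfies (6). In the norm $\lambda^{1/2}\|e\|_{L^2}+\|Ce\|_{L^2}$, the two omitted terms define a causal perturbation of size $O(1/\lambda)$. The contraction principle applies for large $\lambda$.

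*Part (iii).* For $\operatorname{Re}s>0$, the operator $I+H$ is invertible. Solving first for $Cx$ gives
$$Q=RC^*(I+H)^{-1},\qquad R_c=R-QCR,\qquad CR_c=(I+H)^{-1}CR.$$
By (20), $A_c$ is dissipative, so it generates a contraction semigroup by the Lumer–Phillips theorem. The Laplace transform identifies its trajectories with the solutions of $\dot z=Az-C^*Cz$.

For $x=R_c(s)f$, (20) gives
$$\|Cx\|^2\le\operatorname{Re}\langle f,x\rangle\le\|R_c(s)\|\|f\|^2.$$
Replacing $(A,s)$ by $(-A,\bar s)$ turns $R_c$ into $R_c^*$ and $CR_c$ into $Q^*$. This proves both inequalities in (8) (cf. Chill et al., 2023).

*Part (iv).* The solution is determined by
$$Ce=(I+HE)^{-1}(CRf+Hu),\qquad e=Rf+RC^*(u-ECe).$$
The bound follows from (21) and the inverse found in part (ii). $\square$
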